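# List-Injective Neural Functions for Multisets via the Ax–Schanuel Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiset of $n$ points in $\mathbb R^d$ has $nd$ degrees of freedom, but the known guarantees that sum pooling determines it require about $2nd$ neurons. We ask how much information is lost between these two widths.

We show that only a bounded number of bits is lost. For $n$ large in terms of $L$, almost every shallow sigmoid, tanh, softplus, swish or sine network with more than $(1+1/L)nd$ neurons determines *every* multiset up to a list of at most $L$ candidates. With a wider hidden layer followed by a linear map, the same embedding dimension suffices for all $n$ and all analytic non-polynomial activations. The proof for shallow networks rests on a *collision theorem*, which we derive from the Ax–Schanuel theorem.

As a corollary, we obtain universal approximation of multiset functions by networks that output $L$ guesses. We also prove two negative results: (1) the finite witness theorem has no list version; and (2) when $L+1$ is an odd prime, no continuous embedding improves the constant $1+1/L$ uniformly in $n$ and $d$.

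## 1 Introduction

Point clouds and neighborhoods in graphs are multisets: finite collections in which order is ignored and repetition is counted. A standard way to feed a multiset to a neural network is sum pooling [20]. A feature map $f:\mathbb R^d\to\mathbb R^m$ is applied to each element, and the rest of the model sees only the *moment*

$$\hat f(\{\!\{x_1,\dots,x_k\}\!\})=f(x_1)+\dots+f(x_k).$$

Whatever $\hat f$ discards cannot be recovered later. Much work has therefore gone into finding the embedding dimension $m$ at which $\hat f$ becomes injective on multisets of size at most $n$.

For $d=1$, dimension $n$ is necessary and sufficient [19]. For general $d$, continuity forces $m\ge nd$, and Dym and Gortler [10] achieved $m=2nd+1$ with polynomial features. Amir, Gortler, Avni, Ravina and Dym [1] achieved the same dimension with almost every shallow network whose activation is analytic and not a polynomial. Their tool is a *finite witness theorem*, which replaces an analytic family of measurements on a $D$-dimensional set by $2D+1$ random members.

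The factor of two has persisted. Sorting-based embeddings reach $(2n-1)d$ [11]. The recent lower bound of [17], which lets the features depend on the target function, is $(n-1)d$.

Below the injectivity threshold, the available guarantees concern typical inputs. For instance, $D+1$ generic linear measurements identify a *generic* point of a $D$-dimensional variety [8]. Such results say nothing about exceptional inputs, which might share their embedding with a continuum of others. In this paper we bound the ambiguity for all inputs simultaneously. We are not aware of an earlier treatment of this question for neural moments.

### 1.1 Problem Statement

Let $\mathcal S_{\le n}(\mathbb R^d)$ be the set of multisets of at most $n$ points in $\mathbb R^d$. We call a map *$L$-injective* if each of its fibers has at most $L$ elements. Thus $1$-injectivity is injectivity, and an $L$-injective map becomes injective once $\lceil\log_2L\rceil$ suitable bits are appended to it.

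**Main Questions:** (a) How many random neurons make $\hat f$ an $L$-injective map on $\mathcal S_{\le n}(\mathbb R^d)$? (b) Can any continuous embedding do better?

## 2 Main Results

We study the networks of [1],

$$f(x)=\sigma(Ax+b),\qquad A\in\mathbb R^{m\times d},\ b\in\mathbb R^m. \tag{1}$$

We call $\sigma$ *standard* if it is one of the five examples named there: the sigmoid $1/(1+e^{-t})$, $\tanh t$, the softplus $\log(1+e^t)$, the swish $t/(1+e^{-t})$, or $\sin t$.

We find that the factor of two is the first term of the sequence $1+1/L$. For large $n$, just over $\frac32nd$ neurons lose at most one bit, and just over $\frac54nd$ lose at most two. Table 1 summarizes the results.

| Embedding | Dimension for $L$-injectivity | Range |
|---|---|---|
| Shallow network, standard activation (Theorem 3.3) | $\lfloor(1+1/L)nd\rfloor+1$ suffices | all $d$; $n\ge2^{21}L^6$ |
| Hidden layer and linear map, any analytic non-polynomial activation (Proposition 3.5) | $\lfloor(1+1/L)nd\rfloor+1$ suffices | all $n,d,L$ |
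| Any continuous map (Theorem 5.1) | $(1+1/L-o(1))nd$ is necessary | $L+1$ an odd prime; $n\to\infty$, and $d\to\infty$ along an explicit sequence |

*Table 1: Embedding dimensions for $L$-injectivity. The upper bounds hold for almost all parameters.*

The first row is our main result. In it, the embedding dimension is also the total number of neurons.

The ratio $1+1/L$ is classical for *generic continuous* maps, by a theorem of Hurewicz [12]. It also has an analogue in the list decoding of generic Reed–Solomon codes [7]. The second row follows from a transversality argument in this tradition. That argument does not apply to (1), where a neuron has only $d+1$ parameters and the colliding points may depend on all the weights.

We use the Ax–Schanuel theorem [2] instead. Its use to control unexpectedly large intersections follows Zilber [21]. A different transcendence result, the Lindemann–Weierstrass theorem, was applied to graph neural networks in [14].

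**Negative results.** Our bounds do not follow from analyticity and dimension alone. In Section 4 we give an analytic family on a $D$-dimensional set for which $2D-2$ random witnesses leave an infinite fiber with positive probability. In Section 5 we state the lower bound in Table 1.

**Implications for learning on multisets.** Injectivity of an embedding is equivalent to universal approximation. In Section 6 we show that $L$-injectivity is equivalent to universal approximation by models that output $L$ guesses, one of which must be accurate.

### 2.1 Notation

We write $[N]=\{1,\dots,N\}$. The parameters of neuron $i$ are $\theta_i=(a_i,b_i)\in\mathbb R^{d+1}$, and $\theta=(\theta_1,\dots,\theta_m)$. If $\Lambda$ is a space of vectors indexed by $[N]$, then $\Lambda|_U$ is its projection to the coordinates in $U$.

## 3 List injectivity with analytic activations

Colliding multisets may share points, so we begin by recording their multiplicities.

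**Definition 3.1.** A *pattern of order $r$ on $N$ points* is a tuple of affinely independent vectors $\mu_0,\dots,\mu_r\in\mathbb Z_{\ge0}^N$, each with coordinate sum at most $n$, whose supports cover $[N]$. A map $f:\mathbb R^d\to\mathbb R^m$ *realizes* the pattern if there are distinct points $x_1,\dots,x_N$ for which $\sum_j\mu_{k,j}f(x_j)$ does not depend on $k$. The pattern is *overdetermined* if $rm>Nd$.

Note that $N\le(r+1)n$. A realization solves $rm$ equations in $Nd$ unknowns.

**Proposition 3.2.** Let $m>(1+1/L)nd$. If $f$ realizes no overdetermined pattern of order at most $L$, then $\hat f$ is $L$-injective on $\mathcal S_{\le n}(\mathbb R^d)$.

*Proof.* Suppose that $L+1$ distinct multisets have the same moment, and let $\mu_0,\dots,\mu_L$ be their multiplicity vectors. If these are affinely independent, they form an overdetermined pattern, since $Nd\le(L+1)nd<Lm$.

Otherwise, take a minimal affinely dependent subfamily. It has $q\ge3$ members. Its dependence can be written as $\sum_{k\in I}\alpha_k\mu_k=\sum_{k\in J}\alpha_k\mu_k$, with positive coefficients and with $I,J$ partitioning the subfamily. The two sides have the same support, so these $q$ multisets together use at most $\lfloor q/2\rfloor n\le(q-2)n$ points. Any $q-1$ of them form a pattern of order $q-2$, which is overdetermined because $m>nd$. ∎

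We now state our main result.

**Theorem 3.3.** Let $\sigma$ be a standard activation. Let $d,L\ge1$, $n\ge2^{21}L^6$ and $m>(1+1/L)nd$. Then for Lebesgue almost every $A,b$, the moment function of the network (1) is $L$-injective on $\mathcal S_{\le n}(\mathbb R^d)$.

Taking $L$ as large as allowed shows that $(1+O(n^{-1/6}))nd$ neurons already make every fiber finite. The theorem is a consequence of the following statement, proved in Appendix A.

**Theorem 3.4 (Collision Theorem).** Let $\sigma,d,L,n,m$ be as in Theorem 3.3, and fix a pattern of order $r\le L$ on $N$ points. Let $O\subset\mathbb R^{m(d+1)}$ be an open ball. Suppose that $x_1,\dots,x_N:O\to\mathbb R^d$ are analytic, and that for each $\theta\in O$ the network with parameters $\theta$ realizes the pattern at the distinct points $x_j(\theta)$. Then $rm\le Nd$.

*Proof of Theorem 3.3.* Fix an overdetermined pattern of order at most $L$. Its realizations $(\theta,x_1,\dots,x_N)$ form an analytic subset of an open set, and hence a countable union of analytic manifolds. If the projection to $\theta$ were a submersion at some point of one of them, a local analytic section would contradict Theorem 3.4. By Sard's theorem, the pattern is therefore realized only for a null set of $\theta$. There are finitely many patterns, so Proposition 3.2 applies for almost every $\theta$. ∎

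### 3.1 More on the collision theorem

Each neuron imposes $r$ equations on the points. By the Ax–Schanuel theorem, these equations are independent unless the pre-activations $a_i\cdot x_j+b_i$ satisfy rational linear relations. Such relations do occur, for example when $a_i\perp x_j-x_{j'}$.

The main work is to show that they cost more degrees of freedom than they save. If a neuron saves even one equation, then a certain sum of ridge functions has a large critical manifold. Its third derivative shows that, apart from pairs that cancel by a symmetry of $\sigma$, only about a third of the pre-activations involved can be independent. A counting argument then shows that few neurons can afford this.

Adding a linear layer removes these difficulties, at the price of more hidden neurons.

**Proposition 3.5.** Let $\sigma$ be analytic and non-polynomial, let $n,d,L\ge1$ and $m>(1+1/L)nd$, and put $m'=2\lceil(L+1)n/2\rceil(d+1)+1$. For almost every $A\in\mathbb R^{m'\times d}$, $b\in\mathbb R^{m'}$ and $W\in\mathbb R^{m\times m'}$, the moment function of $W\sigma(Ax+b)$ is $L$-injective on $\mathcal S_{\le n}(\mathbb R^d)$.

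*Proof.* By [1, Theorem 3.3], for almost every $A,b$ the moments of $h(x)=\sigma(Ax+b)$ separate signed measures with at most $\lceil(L+1)n/2\rceil$ atoms. So the values of $h$ at any $(L+1)n$ distinct points are linearly independent.

Given a pattern of order $r\le L$, the $r$ vectors $\sum_j(\mu_{k,j}-\mu_{0,j})h(x_j)$ are then independent. Requiring that $W$ annihilate them defines a submanifold of codimension $rm$ in the space of $(x_1,\dots,x_N,W)$. If $rm>Nd$, its projection to $W$ is null. Fubini's theorem and Proposition 3.2 finish the proof. ∎

## 4 Failure of list injectivity for general witnesses

One might expect a list version of the finite witness theorem, with $(1+1/L)D+1$ witnesses in place of $2D+1$. This fails even for rational functions.

**Proposition 4.1.** Let $D\ge2$, let $\mathbb M\subset\mathbb R^{D+1}$ be the open probability simplex, and set

$$F(x;p,q)=\frac{p\cdot x}{q\cdot x},\qquad p\in\mathbb R^{D+1},\quad q\in\mathbb R_{>0}^{D+1}.$$

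This family separates the points of $\mathbb M$. Yet for a nonempty open set of witnesses $(p_i,q_i)_{i=1}^{2D-2}$, the map $x\mapsto(F(x;p_i,q_i))_i$ is constant on some segment.

*Proof.* Taking $q=(1,\dots,1)$ shows separation. Fix $x\ne y$ in $\mathbb M$ and a basis $z_1,\dots,z_{D-1}$ of $\{x,y\}^\perp$. Choose positive vectors $q,q'$ for which $(q\cdot x,q\cdot y)$ and $(q'\cdot x,q'\cdot y)$ are not proportional.

For the witnesses $(z_k,q)$ and $(z_k,q')$, all differences $F(x;\cdot)-F(y;\cdot)$ vanish. Their derivatives in a tangent direction $(\xi,\eta)$ are

$$\frac{z_k\cdot\xi}{q\cdot x}-\frac{z_k\cdot\eta}{q\cdot y},\qquad\frac{z_k\cdot\xi}{q'\cdot x}-\frac{z_k\cdot\eta}{q'\cdot y}.$$

The numbers $z_k\cdot\xi$ and $z_k\cdot\eta$ can be prescribed freely, so the derivative is surjective. By the implicit function theorem, all nearby witnesses also fail to separate some pair of distinct points. The level sets of $F(\cdot\,;p,q)$ are convex, so the segment between these points lies in one fiber. ∎

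## 5 Failure of list injectivity in lower dimensions

Let $\alpha_p(n)=O(p\log n)$ be the sum of the base-$p$ digits of $n$.

**Theorem 5.1.** Let $p=L+1$ be an odd prime, let $t\ge1$, and put $d=2Lp^{t-1}+2$. If a continuous map from the space of $n$-element subsets of $\mathbb R^d$ to $\mathbb R^m$ is $L$-injective, then

$$m\ge nd+\frac{(n-\alpha_p(n))(d-2p)}{L}.$$

*Proof idea.* Blagojević and Karasev [4] showed that a $p$-fold point is forced if the highest nonzero inverse Chern class of the domain has large degree and nonzero $(p-1)$-st power modulo $p$. We apply their method to configuration spaces. For our choice of $d$, this class is a power of an Euler class that is known not to vanish. The proof is in Appendix B.

For general $L$, one can apply the theorem with the first odd prime $p>L$. This gives the constant $1+(1-o(1))/L$ as $L\to\infty$.

## 6 Application: Universal Approximation with $L$ Guesses

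**Corollary 6.1.** Let $\Omega\subset\mathbb R^d$ be compact, and let $f$ be a network satisfying the conclusion of Theorem 3.3 or Proposition 3.5. For every continuous permutation-invariant $G:\Omega^n\to\mathbb R$ and every $\epsilon>0$, there is a multilayer perceptron $F:\mathbb R^m\to\mathbb R^L$ such that

$$\min_{k\le L}\big|G(X)-F_k(\hat f(X))\big|<\epsilon\qquad\text{for all }X\in\Omega^n.$$

*Proof.* For each $y\in Y=\hat f(\Omega^n)$, choose a monic polynomial $P_y$ of degree $L$ that vanishes at all values of $G$ on the fiber over $y$. By compactness, $|P_y(G(X))|<(\epsilon/2)^L$ whenever $\hat f(X)$ is close enough to $y$.

A partition of unity gives monic polynomials $P(y,\cdot)$ of degree $L$, continuous in $y\in Y$, with $|P(\hat f(X),G(X))|<(\epsilon/2)^L$ for all $X$. So some complex root of $P(\hat f(X),\cdot)$ lies within $\epsilon/2$ of $G(X)$. The real parts of the roots, in increasing order, are $L$ continuous functions on $Y$. Approximate them to within $\epsilon/2$ by a multilayer perceptron [16]. ∎

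The proof uses only continuity and $L$-injectivity. Conversely, suppose a fiber contains $L+1$ multisets. A target taking the values $0,\dots,L$ on them then forces an error of at least $1/2$.

## 7 Conclusion

Between $nd$ and $2nd$ neurons, sum pooling degrades gradually. At width $(1+\epsilon)nd$ and for large $n$, every multiset is determined up to about $1/\epsilon$ candidates, and in general no continuous embedding does substantially better.

Several questions remain. Theorem 3.3 is asymptotic, and we have not optimized its large threshold on $n$. We do not know whether it holds for all $n$, or for every analytic non-polynomial activation. The lower bound covers special values of $d$; some restriction is unavoidable, since for $d\le2$ power sums embed multisets of size $n$ in dimension $nd$. Finally, we make no claim that the list can be computed efficiently or stably.

## A Collision theorem

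We first collect the external results we need. We then prove a lemma on critical manifolds, apply it to the relations among pre-activations, and deduce Theorem 3.4.

### A.1 Definitions and Background

For tuples $y,z$ of complex-valued analytic functions on a real ball, $\operatorname{td}(y/z)$ is the transcendence degree of $\mathbb C(y,z)$ over $\mathbb C(z)$, and $\operatorname{td}(y)$ is that of $\mathbb C(y)$ over $\mathbb C$. We write $\operatorname{rank}dz$ for the maximal rank of the Jacobian of $z$.

**Theorem A.1 (Ax [2, Theorem 3]).** If $y_1,\dots,y_\ell$ are linearly independent over $\mathbb Q$ modulo constants, then $\operatorname{td}(y,e^y)\ge\ell+\operatorname{rank}dy$.

Functions whose differentials are independent modulo $dy$ are algebraically independent over $\mathbb C(y,e^y)$. Hence, if the $y_k$ are polynomials in a tuple $z$, then

$$\operatorname{td}(z,e^y)\ge\ell+\operatorname{rank}dz. \tag{2}$$

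**Theorem A.2 (Lovitz and Petrov).** Let $\ell_j$, $j\in P$, be nonzero complex linear forms and let $\kappa_j\ne0$. If $\sum_{j\in P}\kappa_j\ell_j^3=0$ and no nonempty proper subsum vanishes, then the span of the $\ell_j$ has dimension $\rho\le(|P|+1)/3$.

This is a special case of [15, Theorem 4]. The tensors $\kappa_j\ell_j^{\otimes3}$ cannot be split into two groups with independent spans, so that theorem says their span has dimension greater than $3(\rho-1)$. This dimension is at most $|P|-1$.

**The activations.** Write $\sigma(t)=\beta(t)g(t)$. For the swish, $\beta(t)=t$ and $g$ is the sigmoid. Otherwise $\beta=1$ and $g=\sigma$. Put $\lambda=\sqrt{-1}$ for the sine and $\lambda=1$ otherwise, and let $\Gamma=\pi\mathbb Z+\pi\sqrt{-1}\,\mathbb Z$. The function $g$ is holomorphic and non-polynomial on the strip $|\operatorname{Im}\zeta|<1$. It has two further properties.

**(P1)** For integers $w_j$, and for $s$ near a real point, the equation $\sum_jw_j\beta_jg(s_j)=0$ is equivalent to a fixed polynomial equation in the $\beta_j$ and the $e^{\lambda s_j}$. Here $\beta_j=1$ except for the swish. For the softplus, clear denominators in $\prod_j(1+e^{s_j})^{w_j}=1$. In the other cases $g(\zeta)$ is rational in $e^{\lambda\zeta}$.

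**(P2)** If $\kappa g(\zeta)+\kappa'g(q\zeta+\gamma)$ is a polynomial on an open set, with $\kappa,\kappa',q\ne0$, then $q=\pm1$ and $\gamma\in\Gamma$.

To see (P2), we compare poles, as is usual in identifiability proofs [18]. A high derivative of order divisible by four gives an identity between meromorphic functions on $\mathbb C$. So $\zeta\mapsto q\zeta+\gamma$ maps the pole set of $g'$ onto itself, or the zero set of $g$ in the case of the sine. This set is $\pi\sqrt{-1}(2\mathbb Z+1)$, $\pi\sqrt{-1}(\mathbb Z+\frac12)$ or $\pi\mathbb Z$, and (P2) follows.

### A.2 Critical manifolds

**Lemma A.3.** Let $\mathcal A\subset\mathbb C^N$ be an affine subspace with direction $\Lambda$. Let $C\subset\mathcal A$ be a connected complex submanifold of codimension at most $c$, on which $|\operatorname{Im}s_j|<1$ for all $j$. Let $\phi(s)=\sum_{j\in U}\kappa_jg(s_j)$ with all $\kappa_j\ne0$, and suppose that $d\phi(s)$ vanishes on $\Lambda$ for every $s\in C$.

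Let $T$ be the set of $j\in U$ such that, for some other $j'\in U$ and some sign, $s_j\pm s_{j'}$ is constant on $C$ with value in $\Gamma$. Then for every integer $k\ge1$,

$$\dim\Lambda|_{U\setminus T}\le\frac{|U|}3+\frac{|U|}{3k}+c(k+1).$$

*Proof.* **Step 1: a cubic identity.** Let $\alpha$ be a holomorphic curve in $C$. Differentiating $d\phi(\alpha)=0$ once and twice gives, as linear forms on $\Lambda$,

$$D^2\phi[\alpha',\cdot]=0,\qquad D^3\phi[\alpha',\alpha',\cdot]+D^2\phi[\alpha'',\cdot]=0.$$

Evaluate the first at $\alpha''\in\Lambda$ and the second at $\alpha'$. This gives $D^3\phi[\alpha',\alpha',\alpha']=0$. So $\omega_U=0$ on $C$, where

$$\omega_P=\sum_{j\in P}\kappa_jg'''(s_j)\,(ds_j)^3.$$

**Step 2: blocks.** Avoiding countably many proper analytic subsets, choose $y\in C$ such that:

- every coordinate projection of $C$ has maximal rank at $y$;
- each of $g'''(s_j)$, $\omega_P$ and $s_j\pm s_{j'}-\gamma$ (for $\gamma\in\Gamma$) vanishes at $y$ only if it vanishes on $C$.

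Let $E=T_yC$. Partition the indices $j\in U$ for which $s_j$ is nonconstant on $C$ into *blocks*, that is, minimal nonempty sets $P$ with $\omega_P=0$. Theorem A.2, applied at $y$, gives

$$\dim E|_P\le(|P|+1)/3. \tag{3}$$

Call a block *small* if $|P|\le k$. We will improve (3) for small blocks.

**Step 3: a slice.** The quantity $e(Q)=\dim\Lambda|_Q-\dim E|_Q$ is nondecreasing in $Q$ and lies between $0$ and $c$. Start from $Q=\emptyset$ and add small blocks as long as one of them increases $e$. We end with $|Q|\le ck$ and $e(Q\cup P)=e(Q)$ for all small $P$.

Let $\Lambda'$ and $E'$ be the subspaces of $\Lambda$ and $E$ on which the coordinates in $Q$ vanish. We have $\dim\Lambda'|_P=\dim\Lambda|_{Q\cup P}-\dim\Lambda|_Q$, and likewise for $E$. Hence $E'|_P=\Lambda'|_P$ for all small $P$.

Near $y$, the slice $C\cap\{s_Q=y_Q\}$ is a manifold with tangent space $E'$. It therefore projects submersively to $y_P+\Lambda'|_P$. Since $\omega_P=0$, the function

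$$\psi(v)=\sum_{j\in P}\kappa_jg(y_j+v_j),\qquad v\in\Lambda'|_P,$$

has zero third derivative near $0$. So it is a polynomial.

**Step 4: small blocks.** Group the coordinates $v_j$, $j\in P$, that are nonzero on $\Lambda'$ into classes of proportional linear forms. The part of $\psi$ coming from a single class is a polynomial. To see this, differentiate once for each other class, in a direction that annihilates that class but not the given one.

No class is a singleton, since $g$ is not a polynomial. If a class is $\{j,j'\}$, then (P2) gives $y_j\pm y_{j'}\in\Gamma$, so $j,j'\in T$ by the choice of $y$. Thus every class meeting $P\setminus T$ has at least three elements, and $\dim E'|_{P\setminus T}\le|P|/3$.

Finally,

$$\dim\Lambda|_{U\setminus T}\le c+\dim E|_{U\setminus T}\le c+|Q|+\sum_P\dim E'|_{P\setminus T}.$$

Use Step 4 for the small blocks, and (3) for the at most $|U|/k$ others. ∎

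### A.3 Relations among pre-activations

From now on we work under the assumptions of Theorem 3.4, with $r\ge1$. Let $K\subset\mathbb C^N$ be the span of the vectors $\mu_k-\mu_0$, so that $\dim K=r$. Let $K_U$ be the subspace of vectors supported in $U$; it is spanned by integer vectors. Note that $N\le2Ln$.

Put $X=(x_1,\dots,x_N)$ and $t_{ij}=a_i\cdot x_j+b_i$, regarded as functions on $O$. Then

$$\sum_jw_j\sigma(t_{ij})=0\qquad\text{for all }w\in K,\ i\in[m]. \tag{4}$$

Let $R_i$ be the space of rational $i\times N$ matrices $Q$ for which $\sum_{h\le i}\sum_jQ_{hj}t_{hj}$ is constant. Let $J_i\subset\mathbb Q^N$ be the space of their last rows, and let $\Lambda_i\subset\mathbb C^N$ be the annihilator of $J_i$.

We say that neuron $i$ *ties* two indices $j\ne j'$ if, for some sign, $t_{ij}\pm t_{ij'}$ is a constant in $\Gamma$. Let $T_i$ be the set of indices that neuron $i$ ties to some other index.

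**Definition A.4.** Neuron $i$ is *exceptional* if the support $U$ of some nonzero $w\in K$ satisfies

$$\dim\Lambda_i|_{U\setminus T_i}\le\frac{|U|}3+\frac n{8L}. \tag{5}$$

Let $B_i$ be the number of exceptional neurons among the first $i$.

**Lemma A.5.** If $K_U\ne0$ and $0\le i\le m$, then

$$\operatorname{td}(X_U/\theta_{\le i})\ge(i-B_i)\dim K_U+(m-i).$$

*Proof.* **Step 1: the rank.** Put $z=(\theta_{\le i},X_U)$ and fix a real nonzero $w\in K_U$. On a level set of $z$, each of $\theta_{i+1},\dots,\theta_m$ is a zero of the same analytic function $(a,b)\mapsto\sum_jw_j\sigma(a\cdot x_j+b)$. This function is not identically zero, because a continuous non-polynomial activation separates finitely supported signed measures [1, Proposition 3.2]. So the level sets of $z$ have dimension at most $(m-i)d$, and

$$\operatorname{rank}dz\ge i(d+1)+(m-i).$$

This step is the dimension count behind the finite witness theorem.

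**Step 2: Ax–Schanuel.** For $h\le i$, define $\Lambda_h^U\subset\mathbb C^U$ in the same way as $\Lambda_h$, using only the columns in $U$. Then $\Lambda_h|_U\subset\Lambda_h^U$. Modulo constants, the $t_{hj}$ with $h\le i$ and $j\in U$ span a $\mathbb Q$-space of dimension $\sum_{h\le i}\dim\Lambda_h^U$. Put

$$u_h=(e^{\lambda t_{hj}})_{j\in U},\qquad c_h=\dim\Lambda_h^U-\operatorname{td}(u_h/z,u_{<h}).$$

By (2) and Step 1,

$$\operatorname{td}(X_U/\theta_{\le i})\ge\sum_{h\le i}c_h+(m-i).$$

It remains to show that $c_h\ge0$, and that $h$ is exceptional whenever $c_h<\dim K_U$.

**Step 3: a manifold of solutions.** Let $V$ and $V'$ be the complex Zariski closures of the images of $(z,u_{\le h})$ and $(z,u_{<h})$. They are irreducible, and the projection $V\to V'$ is dominant. By generic smoothness, its fibers are smooth of dimension $\operatorname{td}(u_h/z,u_{<h})$ at all points of a nonempty Zariski-open subset of $V$.

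Choose $\theta^*\in O$ that maps into this subset. We also require that each of the countably many functions $t_{hj}$ and $t_{hj}\pm t_{hj'}-\gamma$ (for $\gamma\in\Gamma$) vanish at $\theta^*$ only if it vanishes identically.

Near the chosen point, write the fiber as $\{e^{\lambda s}:s\in Y\}$, where $Y\subset\mathbb C^U$ is a small connected complex manifold through $t^*=(t_{hj}(\theta^*))_{j\in U}$. Every polynomial relation among $z$ and $u_{\le h}$ holds on the fiber. Exponentiating the relations that define $\Lambda_h^U$ shows that $Y\subset t^*+\Lambda_h^U$. Its codimension there is $c_h$, so $c_h\ge0$. By (4) and (P1), the functions

$$\phi_w(s)=\sum_{j\in U}w_j\beta(t_j^*)g(s_j),\qquad w\in K_U,$$

all vanish on $Y$. For the swish we use here that $\beta(t_{hj})$ is a polynomial in $z$, and so is fixed along the fiber.

**Step 4: a critical manifold.** Suppose $c_h<\dim K_U$. For $s\in Y$, the restrictions of the $d\phi_w(s)$ to $\Lambda_h^U$ lie in the conormal space of $Y$, which has dimension $c_h$. So one of them vanishes with $w\ne0$. On some open subset of $Y$ we may choose such a vector $w(s)$ holomorphically, with $dw$ of constant rank.

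Pick a point $y$ in this subset that lies on a hyperplane $s_j\pm s_{j'}=\gamma\in\Gamma$ only if all of $Y$ does. Put $w=w(y)$, and let $C$ be a connected neighborhood of $y$ in the level set $\{w(s)=w\}$. Since $\dim K_U\le L$, the manifold $C$ has codimension at most $2L$ in $t^*+\Lambda_h^U$, and $\phi_w$ is critical along it.

Apply Lemma A.3 with $c=2L$ and $k=11L^2$. A relation $s_j\pm s_{j'}=\gamma\in\Gamma$ on $C$ holds at $y$, hence at $t^*$, and hence identically for the $t_{hj}$. So $T\subset T_h$. An index with $\beta(t_j^*)=0$ has $t_{hj}\equiv0$, so its coordinate vanishes on $\Lambda_h$ and may be ignored. The error term of the lemma is at most

$$\frac{2Ln}{33L^2}+24L^3\le\frac n{8L}.$$

Thus (5) holds for the support of $w$, and $h$ is exceptional. ∎

We next measure what the relations cost. Over the field $\Bbbk=\mathbb C(\theta)$, let $\mathcal V_0=(\Bbbk^d)^N$ and

$$\mathcal V_i=\Big\{v\in\mathcal V_0:\ \sum_{h\le i}\sum_jQ_{hj}\,a_h\cdot v_j=0\ \text{ for all }Q\in R_i\Big\}.$$

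These spaces decrease with $i$. Put

$$D_i(U)=\dim\mathcal V_i|_U,\qquad\delta_i=\dim\mathcal V_{i-1}-\dim\mathcal V_i,\qquad\delta=\sum_{i=1}^m\delta_i.$$

The tuple $X$ solves a linear system over $\mathbb C(\theta_{\le i})$ whose homogeneous part defines $\mathcal V_i$. Therefore

$$D_i(U)\ge\operatorname{td}(X_U/\theta_{\le i}),\qquad\text{and also}\qquad D_i(U)\ge d|U|-\delta. \tag{6}$$

**Lemma A.6.** The space $\mathcal V_i'=\{v\in\mathcal V_{i-1}:\sum_jq_jv_j=0\text{ for all }q\in J_i\}$ has codimension at most $d\delta_i$ in $\mathcal V_{i-1}$. In particular, for every $U$,

$$D_{i-1}(U)\le d\delta_i+d\dim\Lambda_i|_U. \tag{7}$$

*Proof.* Choose a basis of $\mathcal V_{i-1}$ over $\mathbb C(\theta_{<i})$, and lift a basis of $J_i$ to $R_i$. The equations of $\mathcal V_i$ inside $\mathcal V_{i-1}$ then have matrix $M_0+\sum_{e=1}^da_{i,e}M_e$, where all the $M_e$ have entries in $\mathbb C(\theta_{<i})$. For $e\ge1$, the matrix $M_e$ computes the $e$-th coordinates of the vectors $\sum_jq_jv_j$.

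Every minor of order $\delta_i+1$ vanishes as a polynomial in $a_i$. Its coefficient of $a_{i,e}^{\delta_i+1}$ is the corresponding minor of $M_e$. So $\operatorname{rank}M_e\le\delta_i$ for $e=1,\dots,d$, which proves the first claim. For (7), note that $\mathcal V_i'\subset\Bbbk^d\otimes\Lambda_i$. ∎

It remains to control the tied indices. Let $H_i$ be the set of $j$ that belong to $T_h$ for at least $2^{14}L^3d$ values of $h<i$. By definition,

$$\sum_i|T_i\setminus H_i|\le2^{14}L^3d\,N\le2^{15}L^4nd. \tag{8}$$

**Lemma A.7.** If $\delta\le2nd$, then $D_{i-1}(H_i)\le nd/(8L)$ for all $i$.

*Proof.* We first show that a pair $j\ne j'$ is tied by at most $2d$ neurons. Otherwise $d+1$ neurons tie it with the same sign. Their parameters form a square matrix $\Theta$ with $\Theta\zeta=\gamma$, where $\gamma$ is constant and $\zeta=(x_j\pm x_{j'},\,1\pm1)\ne0$. Generically $\Theta$ is invertible, so $\gamma\ne0$. As $\Theta$ ranges over an open set, so does $\Theta^{-1}\gamma$. This is impossible, since the last coordinate of $\zeta$ is constant.

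Now select each neuron $h<i$ independently with probability $1/(32Ld)$. Form a graph on $[N]$ by joining two indices if a selected neuron ties them. On the intersection of $\mathcal V_{i-1}$ with the selected spaces $\mathcal V_h'$, we have $v_j=\pm v_{j'}$ along every edge. By Lemma A.6,

$$D_{i-1}(H_i)\le d\sum_{h\text{ selected}}\delta_h+d\cdot\#\{\text{components meeting }H_i\}. \tag{9}$$

The first term has expectation at most $nd/(16L)$.

Fix $j\in H_i$, and assign one partner of $j$ to each neuron $h<i$ with $j\in T_h$. A partner assigned to $\nu$ neurons has $\nu\le2d$, so one of these neurons is selected with probability at least $\nu/(64Ld)$. These events are independent for different partners. The number that occur has mean at least $2^8L^2$, and variance at most its mean. By Chebyshev's inequality, $j$ has fewer than $2^7L^2$ neighbors with probability at most $1/(2^6L^2)$.

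At most $N/(2^7L^2)$ components have $2^7L^2$ or more vertices. So the expected number of components meeting $H_i$ is at most $3N/(2^7L^2)\le n/(16L)$. Taking expectations in (9) proves the lemma. ∎

### A.4 Proof of the collision theorem

We prove by induction on $r$ that

$$Nd\ge rm\qquad\text{and}\qquad\operatorname{td}(X/\theta)\ge rnd.$$

Both claims are trivial for $r=0$. Let $r\ge1$. The induction hypothesis for $\mu_0,\dots,\mu_{r-1}$, together with (6), gives $D_m([N])\ge(r-1)nd$. Hence

$$\delta=Nd-D_m([N])\le2nd,$$

and Lemma A.7 applies. Put $\Delta=m-nd>nd/L$ and $B^*=2^{18}L^5d$. The assumption on $n$ gives $B^*\le\Delta/4$ and $LB^*\le nd/8$.

**Step 1: $B_m\le B^*$.** Let $i$ be exceptional with $B_{i-1}\le B^*$, and let $U$ be as in (5). By Lemma A.5 and (6),

$$D_{i-1}(U)\ge m-B^*\ge nd+\tfrac34\Delta,\qquad D_{i-1}(U)\ge d|U|-2nd.$$

Averaging with weights $\frac23$ and $\frac13$ gives

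$$D_{i-1}(U)\ge\frac{d|U|}3+\frac{nd}{2L}.$$

On the other hand, $U$ is covered by $U\setminus T_i$, $H_i$ and $T_i\setminus H_i$. So (5), (7) and Lemma A.7 give

$$D_{i-1}(U)\le d\delta_i+\frac{d|U|}3+\frac{nd}{8L}+\frac{nd}{8L}+d\,|T_i\setminus H_i|.$$

Therefore $\delta_i+|T_i\setminus H_i|\ge n/(4L)$. By (8), the sum of the left side over all neurons is at most $2nd+2^{15}L^4nd\le2^{16}L^4nd$. So there are at most $B^*$ such indices $i$. If $B_m>B^*$, the first $B^*+1$ exceptional neurons would all be of this kind. Hence $B_m\le B^*$.

Lemma A.5, with $U=[N]$ and $i=m$, now gives

$$D_m([N])\ge\operatorname{td}(X/\theta)\ge r(m-B_m)\ge rnd. \tag{10}$$

This proves the second claim.

**Step 2: $\delta\ge LB_m$.** Suppose not. Then $\delta<LB^*\le nd/8$. Let $i$ be exceptional, with $U$ as in (5). The case $i=0$ of Lemma A.5 gives $d|U|\ge m$, so $|U|\ge n$. By (5),

$$\dim J_i\ge|U\setminus T_i|-\dim\Lambda_i|_{U\setminus T_i}\ge\frac{2n}3-\frac n8-|T_i|.$$

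Also $2\dim J_i\ge|T_i|$, since $T_i$ is covered by the supports of vectors in $J_i$ with two nonzero entries. Adding the two inequalities gives $\dim J_i\ge n/6$.

Now (6) and (7), with $U=[N]$, give

$$Nd-\delta\le d\delta_i+d(N-n/6).$$

So $\delta_i\ge n/24\ge L$. Summing over the exceptional neurons gives $\delta\ge LB_m$, a contradiction.

Combining Step 2 with (10),

$$Nd=\delta+D_m([N])\ge rB_m+r(m-B_m)=rm.\qquad∎$$

## B Lower bound on the embedding dimension

All cohomology has coefficients in $\mathbb F_p$, with $p$ an odd prime. Let $\mathcal C_k$ be the manifold of $k$-element subsets of $\mathbb R^d$. Let $\xi_k$ be the complex vector bundle over $\mathcal C_k$ associated with the permutation representation. It is the sum of a trivial line and the complexification of a real bundle $\eta_k$ of rank $k-1$. We use three published facts.

**(F1)** If $2\le d\le2p^t$, every class of positive degree in $H^*(\mathcal C_k)$ has zero $p^t$-th power. This is the extended Vassiliev conjecture, proved in [3].

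**(F2)** If $k$ is a power of $p$, the Euler class of $\eta_k^{\oplus(d-1)}$, with orientation-twisted coefficients, is nonzero modulo $p$ [6, 13]. By multiplicativity of Euler classes, $c_{k-1}(\xi_k)^j\ne0$ whenever $2j\le d-1$.

**(F3)** Let $Z_D$ be the space of ordered $p$-tuples of distinct points in $\mathbb R^D$, modulo cyclic shifts. Let $\chi$ be the complex line bundle on $Z_D$ associated with a nontrivial character of $\mathbb Z/p$, and put $z=c_1(\chi)$. Then $z^j\ne0$ whenever $2j\le(D-1)(p-1)$ [5, 9].

*Proof of Theorem 5.1.* **Step 1: the inverse Chern class.** Put $s=p^{t-1}-1$. Then $d/2=p^t-s$ and $2sL=d-2p$. Write $n$ as a sum of $\alpha_p(n)$ powers $n_i$ of $p$. Placing the factors in disjoint open balls identifies $M=\prod_i\mathcal C_{n_i}$ with an open subset of $\mathcal C_n$.

The tangent bundle of $\mathcal C_k$ is the complex bundle $\xi_k^{\oplus d/2}$. By (F1), $c(\xi_k)^{p^t}=1$. Hence

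$$c(TM)^{-1}=\prod_ic(\xi_{n_i})^s.$$

The highest component of this class is $\prod_ic_{n_i-1}(\xi_{n_i})^s$. It has degree $2\tau$, where $\tau=s(n-\alpha_p(n))$. Its $L$-th power is nonzero, by (F2) and the Künneth formula.

Choose a compact polyhedron $P\subset M$ on which this power remains nonzero. Choose a complex bundle $\nu$ over $P$, of rank $\rho$, such that $TM|_P\oplus\nu$ is trivial, and put $D=nd+2\rho$. Then $c_j(\nu)=0$ for $j>\tau$, and $c_\tau(\nu)^L\ne0$.

**Step 2: the obstruction.** We follow [4], including the argument because $M$ is not compact. Let $G$ be the given $L$-injective map. Shrinking the tangent spaces into small balls and applying a Riemannian exponential map gives a continuous map $TM|_P\to M$ that is injective on each fiber. Let $\Phi$ be its composition with $G$.

Consider the fiberwise map

$$\Phi\oplus\mathrm{id}:\ P\times\mathbb R^D=TM|_P\oplus\nu\longrightarrow\mathbb R^m\oplus\nu.$$

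It never sends $p$ distinct points of one fiber to the same value. Evaluating it on $p$-tuples and subtracting the mean therefore gives a nowhere-zero section of $\eta\otimes_{\mathbb R}(\mathbb R^m\oplus\nu)$ over $P\times Z_D$. Here $\eta$ is the bundle associated with the reduced regular real representation of $\mathbb Z/p$.

As real bundles, $\eta\cong\bigoplus_{a=1}^{L/2}\chi^a$ and $\eta\otimes_{\mathbb R}\nu\cong\bigoplus_{a=1}^L\chi^a\otimes_{\mathbb C}\nu$. The vanishing of the Euler class thus reads

$$z^{mL/2}\prod_{a=1}^L\sum_{j=0}^{\tau}c_j(\nu)(az)^{\rho-j}=0.$$

The Künneth component of highest degree in $P$ is a nonzero multiple of $c_\tau(\nu)^L\otimes z^{L(m+2\rho-2\tau)/2}$. So this power of $z$ vanishes, and (F3) forces $m+2\rho-2\tau\ge D$. That is,

$$m\ge nd+2\tau=nd+\frac{(n-\alpha_p(n))(d-2p)}L.\qquad∎$$
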